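# How accurately can the distribution of the Adaptive LASSO be estimated? Exact bootstrap rates, a minimax bound and fixed weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee and Lahiri [*Ann. Statist.* **41** (2013) 1232–1259] found the exact rate at which the Adaptive LASSO (ALASSO) approaches its oracle distribution, and recommended the residual bootstrap as a better approximation. We determine how well any method can estimate this distribution when variable selection is consistent. The local minimax rate is $n^{-1/2}+\kappa_n$, where $\kappa_n$ measures the sensitivity of the penalization bias to the coefficients. When $\kappa_n$ dominates, we also find the sharp constant. The rate can be an arbitrarily small negative power of $n$ under conditions that were thought to guarantee second-order correctness. We then derive the exact error of the residual bootstrap. It contains a further term, which can make it suboptimal or inconsistent. Holding the adaptive weights fixed across resamples removes that term and attains the minimax rate. Fixed weights also give better confidence intervals. For fixed coefficients, centered covariates and penalty $\lambda_n$, they reduce the coverage error of percentile-$t$ intervals from order $\lambda_n/n$ to $O(n^{-1}\log^3n)$.

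## 1. Introduction

Suppose that the observations satisfy
$$
y_i=x_i'\beta+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}
$$
with nonrandom $x_i\in\mathbb R^p$ and i.i.d. errors of mean zero and variance $\sigma^2$. Given an initial estimator $\tilde\beta$ and constants $\lambda_n,\gamma>0$, the ALASSO estimator of Zou (2006) is
$$
\hat\beta=\operatorname*{argmin}_{u\in\mathbb R^p}\ \sum_{i=1}^n(y_i-x_i'u)^2+\lambda_n\sum_{j=1}^p\frac{|u_j|}{|\tilde\beta_j|^\gamma}, \tag{1.2}
$$
where $u_j=0$ is imposed if $\tilde\beta_j=0$. For a known vector $d$, put
$$
T_n=\sqrt n\,d'(\hat\beta-\beta),\qquad R_n=T_n/\hat\sigma,
$$
where $\hat\sigma^2$ is the mean square of the centered ALASSO residuals.

Chatterjee and Lahiri (2013), hereafter CL, showed that the penalization bias can make the oracle normal approximation to $T_n$ very inaccurate. For the residual bootstrap they stated the error bounds $O_p(n^{-1/2})$ for $T_n$ and $o_p(n^{-1/2})$ for $R_n$. Their Remark 4 records a referee's suggestion to keep the weights $|\tilde\beta_j|^{-\gamma}$ at their observed values in all resamples. It is presented there as a computational shortcut with weaker guarantees.

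We ask how accurately these distributions can be estimated by any method, and whether recomputing the weights helps. The answers depend on a number $\kappa_n$ defined in Section 2. Up to the factor $\sigma$, it is the Cramér–Rao bound for the standard error of an estimate of the bias. For one nonzero coefficient in an orthonormal design,
$$
\kappa_n=\frac{\gamma\lambda_n}{2n\,|\beta_1|^{\gamma+1}}.
$$

Theorem 3.1 shows that no estimator of the distribution of $T_n$ or $R_n$ has error $o_p(\kappa_n)$ locally uniformly. This holds even if the true model and the error law are known. The conditions of CL allow $\kappa_n\gg n^{-1/2}$, so their Theorems 4.1 and 4.2 do not hold as stated. Theorem 4.3 supplies the missing condition. With boundedly many nonzero coefficients, the bootstrap for $R_n$ is second-order correct if and only if $\sqrt n\,\kappa_n\to0$.

Theorem 4.1 gives the leading term of the bootstrap error for $T_n$ in growing dimension. Besides a random part of order $\kappa_n$, it has a nonrandom part $\eta_n$ that is caused by recomputing the weights. This part can exceed $\kappa_n$ by a power of $n$, and it can diverge. The fixed-weight bootstrap has no such term and attains the minimax rate. An affine adjustment of its replicates attains the minimax constant.

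The difference is larger for confidence intervals (CIs). Even when $\eta_n$ is negligible, recomputing the weights produces a coverage error that is typically of order $\kappa_n$. Fixed weights remove this error (Theorems 4.2 and 4.3). For example, take fixed coefficients, centered covariates, and the tuning $\gamma=1$, $\lambda_n\asymp n^{1/4}$ used in the simulations of CL. The usual percentile-$t$ interval then overcovers by an amount of exact order $n^{-3/4}$. The fixed-weight interval has error $O(n^{-1}\log^3n)$.

Section 2 contains the notation and conditions. Section 3 gives the lower bound and Section 4 the bootstrap results for $p\le n$. Section 5 treats $p>n$, Section 6 gives examples, and Section 7 contains the proofs.

We close with the related literature. Beran (1982) proved that the bootstrap is an asymptotically minimax estimator of the distribution of a regular statistic, and we adopt his point of view. Pötscher and Schneider (2009), building on Leeb and Pötscher (2006), showed that the ALASSO distribution cannot be estimated uniformly consistently. Their obstruction comes from coefficients too small to be selected reliably. Ours arises where selection is reliable. Higher-order bootstrap bounds for the ALASSO and related estimators have since been given by Das, Gregory and Lahiri (2019) and Das, Chatterjee and Lahiri (2019). We know of no earlier matching lower bound or exact bootstrap rate for $T_n$ or $R_n$. The effect of a noisy bias estimate on coverage is familiar in other settings; cf. Calonico, Cattaneo and Farrell (2018) and Cavaliere et al. (2024). Our main technical tool is an inequality of Chen and Shao (2007), and the coverage calculations follow the approach of Hall (1992).

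## 2. Preliminaries and regularity conditions

### 2.1. Set up

The design $X$, the dimension $p$ and the vectors $\beta$ and $d$ may depend on $n$. Let the nonzero coefficients be the first $p_0$, and let the superscript $(1)$ denote the first $p_0$ coordinates of a vector. Write $X_1$ for the first $p_0$ columns of $X$ and $\Pi$ for the projection on their span. Set
$$
C=X'X/n,\qquad C_{11}=X_1'X_1/n,\qquad G=C_{11}^{-1}.
$$
When $C$ is invertible, $H$ denotes the upper left $p_0\times p_0$ block of $C^{-1}$. We assume $d^{(1)}\neq0$ and scale $d$ so that $d^{(1)\prime}Gd^{(1)}=1$. Put $a=Gd^{(1)}$ and $w=X_1a$, so that $\|w\|^2=n$.

It is convenient to work on the $\sqrt n$ scale. Define
$$
\theta=\sqrt n\,\beta^{(1)},\qquad \Lambda_n=\tfrac12\lambda_nn^{(\gamma-1)/2},\qquad g(x)=\Lambda_n\operatorname{sgn}(x)|x|^{-\gamma},
$$
with $g$ acting on vectors coordinatewise. Let
$$
m_n=\min_j|\theta_j|,\qquad \zeta_n=\|g(\theta)\|,\qquad b_n=a'g(\theta).
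$$
The leading bias of $T_n$ is $-b_n$. Its gradient in $\theta$ is the vector $k$ with entries
$$
k_j=-a_jg'(\theta_j)=\frac{\gamma\lambda_n}{2n}\,a_j|\beta_j|^{-\gamma-1}.
$$
Our results are stated in terms of
$$
\kappa_n=(k'Gk)^{1/2},\qquad c_n=a'k .
$$
By the Cauchy–Schwarz inequality, $0<c_n\le\kappa_n$.

Let $U=n^{-1/2}GX_1'\varepsilon$ be the scaled error of the oracle least squares estimator, and let $V=\sqrt n(\tilde\beta-\beta)^{(1)}$. The distribution functions of $T_n$ and $R_n$ are $F_n$ and $J_n$. We write $L=\log n$, and $\Phi$ and $\phi$ for the standard normal distribution function and density. The notation $\xi_n\asymp_p a_n$ means that both $\xi_n/a_n$ and $a_n/\xi_n$ are $O_p(1)$.

### 2.2. Conditions

Below, $K$ is a constant and matrix norms are operator norms.

**(A.1)** $\|C_{11}\|+\|G\|+\max_jC_{jj}+n^{-1}\sum_iw_i^8\le K$.

**(A.2)** $C$ is invertible, $\tilde\beta$ is the ordinary least squares (OLS) estimator, and $\|H\|\le K$. Every column $u$ of $XC^{-1}$, $X_1G$ and $(I-\Pi)X$ satisfies $n^{-1}\sum_iu_i^8\le K$.

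**(A.3)** The error law is fixed, $\sigma>0$, and $\mathbf E\varepsilon_1^8<\infty$.

**(A.4)** $\delta_n\equiv(1+\zeta_n)L/m_n\to0$ and $(1+\zeta_n)L^{1+\gamma}=o(\Lambda_n)$.

**(A.5)** $p_0+\zeta_n^2=O(\sqrt n)$.

Conditions (A.1)–(A.3) are design and moment conditions of the kind used by CL, except that we keep $C_{11}$ well conditioned. Condition (A.4) ensures that the signs of $\beta$ are recovered. It follows from (C.4) and (C.6) of CL, which also force $\zeta_n\to0$. We allow $\zeta_n\to\infty$, so the bias may dominate the standard error. Condition (A.5) makes $\hat\sigma$ root-$n$ consistent.

## 3. A lower bound for all estimators

We perturb $\beta$ in the direction in which the bias is hardest to estimate. Let
$$
v=\sigma Gk/\kappa_n,\qquad \beta_t=\beta+n^{-1/2}(tv',0')'.
$$
Write $\mathbf P_t$, $F_{n,t}$ and $J_{n,t}$ for the law of the data and the two distribution functions under $\beta_t$. For bounded $t$, the vector $\beta_t$ has the same signs as $\beta$ and satisfies the same conditions. The value of $\kappa_n$ changes only by a factor $1+o(1)$.

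**Theorem 3.1.** *Suppose that (A.1)–(A.5) hold, the errors are Gaussian, and $n\kappa_n\to\infty$. Then for all $M,u>0$,*
$$
\liminf_{n\to\infty}\ \inf_{\hat F}\ \sup_{|t|\le M}\mathbf P_t\Big(\|\hat F-F_{n,t}\|_\infty>\frac{u\,\kappa_n}{\sqrt{2\pi}}\Big)\ \ge\ 2\Phi(-u)-\frac1M .
$$
*The infimum is over all estimators, which may be randomized and may use $\beta$ and $\sigma$. If $\zeta_n=O(1)$, the same bound holds with $J_{n,t}$ in place of $F_{n,t}$.*

Thus the best possible error is distributed as $\kappa_n|N(0,1)|/\sqrt{2\pi}$. Theorem 4.1(c) shows that this is attained for $T_n$ when $\sqrt n\,\kappa_n\to\infty$. The bound covers every resampling scheme, including perturbation and iterated bootstraps.

**Remark 1.** If $\kappa_n=O(n^{-1/2})$ and $\sigma$ is unknown, the rate $n^{-1/2}$ cannot be improved for $T_n$. Compare Gaussian errors with standard deviations $\sigma$ and $\sigma(1+Mn^{-1/2})$. The two experiments are contiguous. By Lemma 7.4, the two laws of $T_n$ are within $Kn^{-1/2}$ of normal laws whose standard deviations have ratio $1+Mn^{-1/2}$, with $K$ free of $M$. Whatever their means, these normal laws are at distance at least a constant times $Mn^{-1/2}$. This is seen by comparing the largest masses they give to an interval of length $\sigma$. For large $M$, no estimator therefore has error $o_p(n^{-1/2})$ under both error laws. Together with Theorems 3.1 and 4.1, this identifies the local minimax rate for $F_n$ as $n^{-1/2}+\kappa_n$.

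## 4. Exact accuracy of the bootstrap

### 4.1. Three residual bootstraps

Draw $e_1^*,\dots,e_n^*$ with replacement from the centered ALASSO residuals, and set $y_i^*=x_i'\hat\beta+e_i^*$.

The *standard* bootstrap solves (1.2) for the data $y^*$, with the initial estimator recomputed from $y^*$. Call the solution $\beta^*$. The *fixed-weight* bootstrap uses $y^*$ with the original $\tilde\beta$. Call the solution $\beta^\circ$. Put
$$
T_n^*=\sqrt n\,d'(\beta^*-\hat\beta),\qquad T_n^\circ=\sqrt n\,d'(\beta^\circ-\hat\beta).
$$
Dividing by the corresponding residual standard deviations gives $R_n^*$ and $R_n^\circ$.

The third method adjusts $T_n^\circ$. Let $\hat{\mathcal I}$ be the set selected by $\hat\beta$, and let $\bar\beta$ be the OLS estimator in that submodel. Define
$$
\hat a=(C_{\hat{\mathcal I}\hat{\mathcal I}})^{-1}d_{\hat{\mathcal I}},\qquad \hat b(u)=\hat a'g(\sqrt n\,u_{\hat{\mathcal I}}),\qquad \hat c=\frac{\sum_{j\in\hat{\mathcal I}}\hat a_j^2|g'(\sqrt n\tilde\beta_j)|}{\hat a'd_{\hat{\mathcal I}}},
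$$
$$
T_n^\dagger=(1+\hat c)\{T_n^\circ+\hat b(\tilde\beta)\}-\tfrac12\{\hat b(\tilde\beta)+\hat b(2\bar\beta-\tilde\beta)\}.
$$
Set $T_n^\dagger=T_n^\circ$ if these quantities are undefined. Reflecting $\tilde\beta$ about $\bar\beta$ cancels, to first order, the noise that the irrelevant covariates put into the weights.

The conditional distribution functions are denoted by $F_n^*,F_n^\circ,F_n^\dagger$ and $J_n^*,J_n^\circ$.

### 4.2. Rates of bootstrap approximation for $T_n$

Let $r_n=n^{-1/2}+\delta_n\kappa_n$, which is $n^{-1/2}+o(\kappa_n)$.

**Theorem 4.1.** *Under (A.1)–(A.5) there is a nonrandom sequence*
$$
\eta_n=k'Gg(\theta)+\frac{(\gamma+1)\sigma^2}{2}\sum_{j\le p_0}\frac{k_jG_{jj}}{\theta_j}+o\Big(\sum_{j\le p_0}|k_j|\big\{|(Gg(\theta))_j|+|\theta_j|^{-1}\big\}\Big) \tag{4.1}
$$
*such that*

*(a)* $\displaystyle \|F_n^*-F_n\|_\infty=2\Phi\Big(\frac{|\eta_n-k'U|}{2\sigma(1+c_n)}\Big)-1+O_p(r_n)$;

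*(b)* $\displaystyle \|F_n^\circ-F_n\|_\infty=\sup_x\phi(x)\,|c_nx-k'V/\sigma|+O_p(r_n)$;

*(c)* $\displaystyle \|F_n^\dagger-F_n\|_\infty=\frac{|k'U|}{\sigma\sqrt{2\pi}}+O_p(r_n)$.

The variable $k'U$ has standard deviation $\sigma\kappa_n$, and that of $k'V$ has the same order. So the errors in (b) and (c) are always $O_p(n^{-1/2}+\kappa_n)$. If the errors are Gaussian and $\sqrt n\,\kappa_n\to\infty$, then
$$
\|F_n^*-F_n\|_\infty\asymp_p\min\{1,\kappa_n+|\eta_n|\},\qquad \|F_n^\circ-F_n\|_\infty\asymp_p\kappa_n .
$$
In that case part (c), applied along arbitrary bounded sequences $t_n$, shows that the constant in Theorem 3.1 is sharp. The standard bootstrap attains this constant if and only if $\eta_n=o(\kappa_n)$.

The two terms of (4.1) have different causes. The first arises because the resampled initial estimator is centered at the already shrunken $\hat\beta$. The second arises because it carries two layers of noise, which pass through the curved function $g$. Relative to $\kappa_n$, the terms can be as large as $\zeta_n$ and $\sqrt{p_0}/m_n$, respectively.

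### 4.3. Coverage accuracy

Fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(\alpha)$. Write $q_\alpha(F)$ for the $\alpha$-quantile of $F$. The lower confidence bound $d'\hat\beta-n^{-1/2}q_\alpha(\hat F)$ covers $d'\beta$ exactly when $T_n\le q_\alpha(\hat F)$.

**Theorem 4.2.** *Under (A.1)–(A.5),*
$$
\begin{aligned}
\mathbf P\{T_n\le q_\alpha(F_n^*)\}&=\Phi\big((1+c_n)z-\eta_n/\sigma\big)+O(r_n),\\
\mathbf P\{T_n\le q_\alpha(F_n^\dagger)\}&=\Phi\big((1+c_n)z\big)+O(r_n),\\
\mathbf P\{T_n\le q_\alpha(F_n^\circ)\}&=\alpha+O(n^{-1/2}).
\end{aligned}
$$

Two-sided coverage follows by subtraction. In particular, if $|\eta_n|\to\infty$, the coverage of the standard equal-tailed CI tends to zero.

The fixed-weight CI is not limited by Theorem 3.1, because its replicates carry exactly the shrinkage realized in the sample. That shrinkage is a noisy estimate of the bias, but it cancels from $T_n-q_\alpha(F_n^\circ)$. Thus $F_n^\dagger$ is the better estimate of the distribution, while $F_n^\circ$ gives the better interval.

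### 4.4. Rates of bootstrap approximation for $R_n$

To reach accuracy near $n^{-1}$ we add one condition.

**(A.6)** $p_0+\zeta_n+\max_j|\beta_j|=O(1)$ and $L^2=o(m_n)$. Also $\mathbf E\varepsilon_1^{16}<\infty$ and $\limsup_{|t|\to\infty}|\mathbf Ee^{\mathrm it\varepsilon_1}|<1$.

The total dimension $p$ may still grow. Define
$$
r_n'=\frac{\kappa_nL^2}{m_n}+\frac{L^3}{n},\qquad \bar w_l=\frac1n\sum_iw_i^l,\qquad \omega_n=\frac{\bar w_1b_n\mathbf E\varepsilon_1^3}{2\sigma^4\sqrt n},
$$
$$
\Xi_n=k'U+\frac{b_n}{2n\sigma^2}\sum_i(\varepsilon_i^2-\sigma^2).
$$

**Theorem 4.3.** *Suppose that (A.1)–(A.6) hold.*

*(a) We have $\|J_n^\circ-J_n\|_\infty=O_p(\kappa_n+L^3/n)$ and*
$$
\|J_n^*-J_n\|_\infty=\frac{|\Xi_n-k'Gg(\theta)|}{\sigma\sqrt{2\pi}}+O_p(r_n').
$$
*The latter error is $\asymp_p\kappa_n$ when $n\kappa_n/L^3\to\infty$. It is $o_p(n^{-1/2})$ if and only if $\sqrt n\,\kappa_n\to0$.*

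*(b) The percentile-$t$ bounds satisfy*
$$
\begin{aligned}
\mathbf P\{R_n\le q_\alpha(J_n^*)\}&=\alpha+\phi(z)\{(c_n+\omega_n)z-k'Gg(\theta)/\sigma\}+O(r_n'),\\
\mathbf P\{R_n\le q_\alpha(J_n^\circ)\}&=\alpha+\omega_nz\phi(z)+O\big(L^3/n+|\bar w_1|\kappa_nL/\sqrt n\big).
\end{aligned}
$$

For fixed nonzero coefficients, $\kappa_n\asymp c_n\asymp\lambda_n/n$. When $\lambda_n/L^3\to\infty$, the exact bootstrap rate for $R_n$ is therefore $\lambda_n/n$, and Theorem 3.1 shows that it is optimal. This quantifies the observation in Section 4.4 of CL that the rate $n^{-1}$ may be missed.

If the covariates are centered, then $\bar w_1=0$. The standard equal-tailed CI of level $2\alpha-1$ then overcovers by $2c_nz\phi(z)+O(r_n')$. The fixed-weight CI has coverage error $O(L^3/n)$.

## 5. The $p>n$ case

For $p>n$ we take the LASSO, with a nonrandom penalty, as the initial estimator. Condition (A.2) is replaced by the following.

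**(A.2)′** $p\le n^K$, and the LASSO solution is unique for every response vector. There is an integer $\bar p=\bar p_n$ such that $\|Xu\|^2\ge n\|u\|^2/K$ whenever $u$ has at most $2\bar p$ nonzero entries. With probability $1-O(n^{-1})$, the vector $\tilde\beta$ has at most $\bar p$ nonzero entries and $\sqrt n\|\tilde\beta-\beta\|_\infty\le L$.

The deviation bound is a high-level assumption of the same type as (C.7) of CL. No bootstrap version of it is needed, since the LASSO is computed only once.

**Theorem 5.1.** *Suppose that the errors are Gaussian and that (A.1), (A.2)′, (A.4) and (A.5) hold. Then*
$$
\|F_n^\circ-F_n\|_\infty=O_p(n^{-1/2}+\kappa_n),\qquad \mathbf P\{T_n\le q_\alpha(F_n^\circ)\}=\alpha+O(n^{-1/2}).
$$
*If $n\kappa_n\to\infty$, the conclusions of Theorem 3.1 also hold.*

Hence the fixed-weight bootstrap is rate optimal here too, whenever $\kappa_n\ge n^{-1/2}$.

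## 6. Examples

Take Gaussian errors, $p=2p_0<n$, equal positive coefficients $\beta_1=\dots=\beta_{p_0}$, and $d=p_0^{-1/2}(1,\dots,1,0,\dots,0)'$. Let
$$
x_{ij}=\pm\sqrt2\cos\{\pi j(i-1/2)/n\},
$$
with one sign for each column. Then $C=I$. By Khintchine's inequality, the signs can be chosen so that $n^{-1}\sum w_i^8\le K$. With $g_1=\lambda_n\beta_1^{-\gamma}/(2\sqrt n)$ we have
$$
b_n=\zeta_n=\sqrt{p_0}\,g_1,\qquad \kappa_n=c_n=\frac{\gamma g_1}{m_n},\qquad \eta_n\sim\kappa_n\sqrt{p_0}\Big\{g_1+\frac{(\gamma+1)\sigma^2}{2m_n}\Big\}.
$$
Conditions (A.1)–(A.5) hold in each row of Table 1. The entries follow from Theorem 4.1 and Lemma 7.4.

**Table 1.** *Order of the error in approximating $F_n$.*

| Case | $\gamma$ | $\lambda_n$ | $\beta_1$ | $p_0$ | Oracle normal | Standard bootstrap | Fixed weights |
|---|---|---|---|---|---|---|---|
| (a) | 1 | $n^{1/4}$ | $n^{-1/5}$ | 1 | $n^{-1/20}$ | $n^{-7/20}$ | $n^{-7/20}$ |
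| (b) | 2 | $n^{-11/24}$ | $n^{-3/8}$ | $\lfloor n^{1/3}\rfloor$ | $n^{-1/24}$ | $n^{-7/24}$ | $n^{-1/3}$ |
| (c) | 1 | $n^{1/2}$ | 1 | $\lfloor n^{1/2}\rfloor$ | tends to 1 | $n^{-1/4}$ | $O_p(n^{-1/2})$ |
| (d) | 1 | $n^{5/12}$ | $n^{-1/4}$ | 1 | tends to 1 | tends to 1 | $n^{-1/12}$ |

In case (b) the oracle property holds, yet the standard bootstrap is suboptimal. Case (c) shows that small coefficients are not needed for suboptimality. In case (d) the standard equal-tailed CI has coverage tending to zero, while the fixed-weight CI has coverage error $O(n^{-1/2})$.

**Remark 2.** Case (a) satisfies (C.1)–(C.6) of CL and their primed versions, with $a=0$, $b=1/5$ and $\delta=1/20$ in their notation. It also satisfies (A.6). The bootstrap error is $\asymp_pn^{-7/20}$ for both $T_n$ and $R_n$, contrary to their Theorems 4.1 and 4.2. More generally, for $0<\epsilon<1/6$ take $p_0=\gamma=1$, $\lambda_n=n^\epsilon$ and $\beta_1=n^{2\epsilon-1/2}$. Their conditions hold, and the error is $\asymp_pn^{-3\epsilon}$.

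The discrepancy comes from their comparison of the two Edgeworth expansions, which omits the difference between the bootstrap bias and the true bias. That difference has order $\kappa_n$ in these examples. The objection does not apply to their bias-corrected pivot.

## 7. Proofs

### 7.1. Notation

Throughout, $n$ is large and $K$ is a generic constant. An $O(\cdot)$ term asserted on an event has a nonrandom constant. For $e\in\mathbb R^n$ put
$$
U(e)=\frac{GX_1'e}{\sqrt n},\qquad \tilde V(e)=\frac{C^{-1}X'e}{\sqrt n},\qquad W(e)=\frac{X'(I-\Pi)e}{\sqrt n},\qquad Z(e)=\frac{w'e}{\sqrt n},
$$
and $V(e)=\tilde V(e)^{(1)}$. Note that $Z=d^{(1)\prime}U$. We omit the argument when it is clear.

If the $e_i$ are i.i.d. with mean zero and variance $s^2$, let $Q=(2ns)^{-1}\sum(e_i^2-s^2)$. Direct calculation gives
$$
\operatorname{Cov}U=\operatorname{Cov}(U,V)=s^2G,\qquad \operatorname{Cov}V=\operatorname{Cov}(2U-V)=s^2H. \tag{7.1}
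$$
We use three linear statistics, with standard deviations $s\tau_0$, $s\tau_1$ and $s\tau_2$:
$$
S_0=Z,\qquad S_1=Z+k'V,\qquad S_2=Z+k'(V-U).
$$
By (7.1), $\tau_0=1$, $\tau_1=1+c_n+O(\kappa_n^2)$ and $\tau_2=1+O(\kappa_n^2)$.

Since $k_j=\gamma a_jg(\theta_j)/\theta_j$, condition (A.1) gives
$$
\|k\|\asymp\kappa_n,\qquad \|k\|_1\le K\zeta_n/m_n\le K\delta_n/L. \tag{7.2}
$$
In particular, $\kappa_n^2\le K\delta_n\kappa_n$.

Next we separate the linear part of the bias. Let $\rho=3(1+\zeta_n)L$, which is $o(m_n)$. Let $\chi$ be a smooth function equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Define $f_j$ by
$$
f_j(0)=f_j'(0)=0,\qquad f_j''(x)=a_jg''(\theta_j+x)\chi(x/\rho),
$$
and put $f(x)=\sum_jf_j(x_j)$. Then
$$
a'g(\theta+x)=b_n-k'x+f(x)\qquad\text{for }\|x\|_\infty\le\rho. \tag{7.3}
$$
We have $f_j''(0)=(\gamma+1)k_j/\theta_j$ and, on all of $\mathbb R$,
$$
|f_j^{(l)}|\le K\rho^{2-l}|k_j|/|\theta_j|\le K\delta_n|k_j|,\qquad l=1,2,3. \tag{7.4}
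$$
Hence $f$ is $K\delta_n\kappa_n$-Lipschitz in the Euclidean norm.

### 7.2. Auxiliary results

We use two known inequalities for independent centered variables $\xi_i=\xi_i(e_i)$. The first is the Fuk–Nagaev inequality [Nagaev (1979), Corollary 1.8]: for $r\ge2$,
$$
\mathbf P\Big(\Big|\sum\xi_i\Big|>x\Big)\le K_rx^{-r}\sum\mathbf E|\xi_i|^r+2\exp\Big(-\frac{x^2}{K_r\sum\mathbf E\xi_i^2}\Big). \tag{7.5}
$$

For the second, let $\Delta$ be a function of $e$, let $\mathbf E_i$ integrate out $e_i$, and put
$$
\mathcal E(\Delta)^2=\sum_i\mathbf E(\Delta-\mathbf E_i\Delta)^2.
$$
The Efron–Stein inequality states that $\operatorname{Var}\Delta\le\mathcal E(\Delta)^2$. If $S=\sum\xi_i$ has variance one, Theorem 2.1 of Chen and Shao (2007) gives
$$
\sup_x|\mathbf P(S+\Delta\le x)-\Phi(x)|\le6.1\sum\mathbf E|\xi_i|^3+\mathbf E|S\Delta|+\sum\mathbf E|\xi_i(\Delta-\mathbf E_i\Delta)|. \tag{7.6}
$$
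When $\mathbf E\Delta=0$, each of the last two terms is at most $\mathcal E(\Delta)$.

**Lemma 7.1.** *Assume (A.1) and (A.4). Let the response be $n^{-1/2}X_1(\theta+h)+e$, and let the initial estimate be $n^{-1/2}(\theta+x,\tilde x)$. Suppose that $h$, $x$, $U(e)$ and $W(e)$ have sup norms at most $K\rho$, and that $\|\tilde x\|_\infty\le L$. Then (1.2) has the unique solution*
$$
n^{-1/2}\big(\theta+h+U(e)-Gg(\theta+x),\ 0\big),
$$
*which has the signs of $\beta$. Its residual vector is*
$$
(I-\Pi)e+n^{-1/2}X_1Gg(\theta+x). \tag{7.7}
$$
*The two terms of (7.7) are orthogonal, and the second has norm at most $K\zeta_n$.*

*Proof.* Since $\rho=o(m_n)$, we have $\|g(\theta+x)\|\le2\zeta_n$. Also, both $\theta+x$ and the first block of the proposed solution have the signs of $\theta$. The Karush–Kuhn–Tucker equations for $j\le p_0$ then hold by substitution.

For $j>p_0$, the inner product of the $j$th column of $n^{-1/2}X$ with (7.7) is at most $|W_j(e)|+K\zeta_n\le K\rho$ in absolute value. By (A.4), this is strictly smaller than $\Lambda_nL^{-\gamma}$, which is a lower bound for the rescaled weight $|g(\tilde x_j)|$. So the proposed vector is a solution. The strict inequalities and the full rank of $X_1$ give uniqueness. ∎

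Call a law *regular* if it has mean zero, variance $s^2\in[K^{-1},K]$, fourth moment at most $K$, and eighth moment at most $Kn$. The next three lemmas assume (A.1)–(A.5), and their bounds are uniform over regular laws.

**Lemma 7.2.** *Let the $e_i$ be i.i.d. with a regular law.*

*(i) With probability at least $1-K/n$, the sup norms of $U$, $\tilde V$ and $W$ are at most $L$.*

*(ii) If $\mathbf E\Delta=0$, then for $l=0,1,2$,*
$$
\sup_x\big|\mathbf P(S_l+\Delta\le x)-\Phi\big(x/(s\tau_l)\big)\big|\le K\{n^{-1/2}+\kappa_n^3\mathbf 1(l\ne0)+\mathcal E(\Delta)\}.
$$

*(iii) Let $Y$ be $U$, $V$ or $2U-V$. Let $\psi(x)=\sum_j\psi_j(x_j)$, where $|\psi_j^{(l)}|\le K\delta_n|k_j|$ for $l=1,2,3$. Then $\mathcal E(\psi(Y))\le K\delta_n\kappa_n$.*

*(iv) If, in addition, $|s^2-\sigma^2|\le Kn^{-1/4}$, then*
$$
|\mathbf E\psi(Y(e))-\mathbf E\psi(Y(\sigma N))|\le K\delta_n\kappa_n,\qquad N\sim N(0,I_n).
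$$

*Proof.* (i) There are at most $3n$ linear forms $\sum_i\ell_ie_i$. By (A.2), each has $\sum\ell_i^2\le K$ and $\sum\ell_i^8\le Kn^{-3}$. By (7.5) with $r=8$, each exceeds $L$ in absolute value with probability at most $Kn^{-2}$.

(ii) The coefficient vector of $S_l$ is $n^{-1/2}w$ plus a vector of Euclidean norm at most $K\kappa_n\mathbf 1(l\neq0)$. Apply (7.6).

(iii) Write $Y=\sum_i\ell_ie_i$ with $\ell_i\in\mathbb R^{p_0}$. Then $\|\sum\ell_i\ell_i'\|\le K$ and $\sum_i\ell_{ij}^4\le K/n$. Put $Y^i=Y-\ell_ie_i$ and $t_i=\delta_n\sum_j|k_j|\ell_{ij}^2$. Taylor's formula gives
$$
|\psi(Y)-\psi(Y^i)-e_i\ell_i'\nabla\psi(Y^i)|\le Kt_ie_i^2,\qquad |\ell_i'\nabla\psi(Y^i)-\ell_i'\nabla\psi(Y)|\le Kt_i|e_i|.
$$
Since $e_i$ is independent of $Y^i$,
$$
\mathcal E(\psi(Y))^2\le\sum_i\mathbf E\{\psi(Y)-\psi(Y^i)\}^2\le K\,\mathbf E\sum_i\{\ell_i'\nabla\psi(Y)\}^2+K\sum_it_i^2.
$$
The first term on the right is at most $K\delta_n^2\|k\|^2$. The second is at most $K\delta_n^2\|k\|^2\sum_{i,j}\ell_{ij}^4\le K\delta_n^2\|k\|^2p_0/n$.

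(iv) In $\psi_j(Y_j)$, replace $e_i$ by $\sigma N_i$ one index at a time. By Taylor's formula, the total change in expectation is at most
$$
K\delta_n|k_j|\sum_i\big(|s^2-\sigma^2|\ell_{ij}^2+|\ell_{ij}|^3\big)\le K\delta_n|k_j|n^{-1/4}.
$$
Sum over $j$ and use $\|k\|_1\le\sqrt{p_0}\|k\|\le Kn^{1/4}\kappa_n$. ∎

**Lemma 7.3.** *There is an event $A_n$ with $\mathbf P(A_n^c)=O(n^{-1/2})$ on which the bounds of Lemma 7.2(i) hold for $\varepsilon$, the law of $e_1^*$ is regular, and*
$$
|\hat\sigma^2-\sigma^2|\le Kn^{-1/4},\qquad \hat\sigma=\sigma+Q+O(n^{-1/2}).
$$

*Proof.* Intersect the event of Lemma 7.2(i) with the events
$$
\|\Pi\varepsilon\|^2\le\sigma^2p_0+\sqrt n,\qquad |\bar\varepsilon|\le n^{-1/4},\qquad |n^{-1}\|\varepsilon\|^2-\sigma^2|\le n^{-1/4},
$$
$$
n^{-1}\sum\varepsilon_i^4\le\mathbf E\varepsilon_1^4+1,\qquad n^{-1}\sum\varepsilon_i^8\le n.
$$
Each fails with probability $O(n^{-1/2})$, by Chebyshev's or Markov's inequality. For the first, use $\operatorname{Var}(\varepsilon'\Pi\varepsilon)\le Kp_0$.

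On the intersection, (7.7) and (A.5) show that the residual vector is within $Kn^{1/4}$ of $\varepsilon$ in Euclidean norm. Its squared norm is $\|\varepsilon\|^2+O(\sqrt n)$, and its mean is $O(n^{-1/4})$. Hence $\hat\sigma^2=n^{-1}\|\varepsilon\|^2+O(n^{-1/2})$, which gives both claims about $\hat\sigma$. The centered residual vector is also within $Kn^{1/4}$ of $\varepsilon$ in Euclidean norm, and therefore in the $\ell_4$ and $\ell_8$ norms. This gives regularity. ∎

**Lemma 7.4.** *Suppose that the data have nonzero coefficients $n^{-1/2}(\theta+h)$, where $\|h\|_\infty\le\rho/3$, and regular errors $e_i$ of variance $s^2$. Then the distribution function of the corresponding statistic $T_n$ is within $Kr_n$ of that of*
$$
N\big(-\{b_n-k'h+\mathbf Ef(h+V(e))\},\ s^2(1+c_n)^2\big).
$$

*Proof.* On the event of Lemma 7.2(i), Lemma 7.1 and (7.3) give
$$
T_n=S_1-b_n+k'h-f(h+V). \tag{7.8}
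$$
Center the last term and apply parts (ii) and (iii) of Lemma 7.2. Replacing $\tau_1$ by $1+c_n$ costs $O(\kappa_n^2)$. ∎

For $R_n$ we need a one-term Edgeworth expansion. Call a law *smooth* if it is regular, has eighth moment at most $K$, and satisfies
$$
|\mathbf E\exp(\mathrm ite_1)|\le|\mathbf E\exp(\mathrm it\varepsilon_1)|+K/L\qquad\text{for }|t|\le\sqrt n/L^2.
$$
Define
$$
\wp(x,y)=\tfrac12\bar w_1xy-\tfrac16\bar w_3(y^2-1),
$$
$$
\Psi(x;B,\tau,\varrho)=\Phi\Big(\frac{x+B}{\tau}\Big)+\frac{\varrho}{\sqrt n}\,\wp(x,x+B)\,\phi(x+B).
$$

**Lemma 7.5.** *Assume (A.1)–(A.6). Let the $e_i$ be i.i.d. and smooth, with variance $s^2$ and skewness $\varrho=\mathbf Ee_1^3/s^3$. Let $\hat s\ge0$ and $D$ be random variables such that $|\hat s-s-Q|\le KL^2/n$ and $|D|\le\epsilon_n$ outside an event of probability $K/n$. Then, uniformly in $x\in\mathbb R$ and $|B|\le K$,*
$$
\mathbf P(S_l-sB+D\le x\hat s)=\Psi(x;B,\tau_l,\varrho)+O\big(\epsilon_n+L^3/n+\mathbf 1(l\ne0)\,\kappa_n/\sqrt n\big).
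$$

*Proof.* By scaling, take $s=1$. By monotonicity in $x$, it suffices to treat $|x|\le L$. Up to $K/n$, the probability lies between the two values
$$
\mathbf P\{S_l-xQ\le x+B\pm(\epsilon_n+KL^3/n)\}.
$$

Write $S_l=n^{-1/2}\sum u_ie_i$, and let $\bar u_j=n^{-1}\sum_iu_i^j$. Since $p_0$ is bounded, (A.2) gives $n^{-1}\sum(u_i-w_i)^8\le K\kappa_n^8$. Hence $\bar u_j=\bar w_j+O(\kappa_n)$ for $j\le3$, with equality $u=w$ when $l=0$.

The variable $S_l-xQ$ is the sum of the independent terms
$$
\xi_i=n^{-1/2}u_ie_i-x(e_i^2-1)/(2n),
$$
which satisfy $\sum\mathbf E\xi_i^4\le K/n$. Its variance and third cumulant are
$$
\tau_l^2-n^{-1/2}\varrho\bar u_1x+O(L^2/n)\qquad\text{and}\qquad n^{-1/2}\varrho\bar u_3+O(L/n). \tag{7.9}
$$
Let $\varphi$ and $\nu_3$ be the characteristic function and third cumulant of the standardized sum. We bound $\varphi$ on three ranges.

- For $|t|\le L$, Taylor expansion of the logarithms of its factors gives
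$$
|\varphi(t)-e^{-t^2/2}\{1+\nu_3(\mathrm it)^3/6\}|\le Kn^{-1}(t^4+t^6)e^{-t^2/4}.
$$
- For $L\le|t|\le\sqrt n/K$, the usual third-moment bound gives $|\varphi(t)|\le e^{-t^2/3}$ [Petrov (1975), Chapter V].
- For $\sqrt n/K\le|t|\le n/L^3$, note that $\bar u_2\to1$ and $\bar u_8\le K$. So a fixed positive fraction of the $|u_i|$ lie in $[1/2,K]$. Deleting the quadratic term from $\xi_i$ changes its characteristic function by at most $K|t|L/n=o(1)$. Smoothness and Cramér's condition then bound the factors with these indices away from one. Thus $|\varphi(t)|\le e^{-n/K}$.

Apply Esseen's smoothing inequality with cutoff $n/L^3$. The standardized sum has distribution function $\Phi(y)-\nu_3(y^2-1)\phi(y)/6+O(L^3/n)$, uniformly in $y$. Substituting (7.9) and expanding proves the lemma. ∎

### 7.3. Proofs of the main results

**Proof of Theorem 3.1.** Realize all the laws $\mathbf P_t$, $|t|\le M$, with the same error vector $\varepsilon$. Use a subscript $t$ for the statistics computed under $\beta_t$. Consider the event on which
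$$
\|U\|_\infty,\quad \|W\|_\infty,\quad \sqrt n\|\tilde\beta-\beta\|_\infty,\quad n^{-1/2}|\mathbf 1'(I-\Pi)\varepsilon|
$$
are all at most $L$, and $|n^{-1}\|(I-\Pi)\varepsilon\|^2-\sigma^2|\le n^{-1/4}$. Its complement has probability $O(1/n)=o(\kappa_n)$.

The initial estimator under $\beta_t$ is $\tilde\beta+\beta_t-\beta$. Also $\|v\|\le K$ and $k'v=\sigma\kappa_n$. On the event, Lemma 7.1 and (7.2)–(7.4) therefore give
$$
T_{n,t}=T_{n,0}+t\sigma\kappa_n+O(\delta_n\kappa_n),\qquad T_{n,0}=Z-b_n+O(\delta_n). \tag{7.10}
$$
The second term of (7.7) changes with $t$ by at most $K\zeta_n/m_n$ in norm. If $\zeta_n=O(1)$, it follows that
$$
|\hat\sigma_t^2-\hat\sigma_0^2|\le\frac{K(\zeta_n+L)\zeta_n}{nm_n}=o(\kappa_n),\qquad \hat\sigma_0=\sigma+o(1). \tag{7.11}
$$

Let $\Gamma_t$ be the distribution function of $(T_{n,t}+b_n)/\sigma$. For the second assertion, let it instead be that of $R_{n,t}+b_n/\sigma$. In both cases (7.10) and (7.11) show that $\Gamma_0\to\Phi$ uniformly. They also show that, uniformly in $|x|\le1$ and $|t|\le M$,
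$$
\Gamma_0(x-t\kappa_n-o(\kappa_n))-o(\kappa_n)\le\Gamma_t(x)\le\Gamma_0(x-t\kappa_n+o(\kappa_n))+o(\kappa_n).
$$

Fix $\epsilon\in(0,1)$. Put $\mathcal J(\Gamma)=(2\epsilon)^{-1}\int_{-\epsilon}^\epsilon\Gamma$ and $\phi_\epsilon=(2\Phi(\epsilon)-1)/(2\epsilon)$. For $y=O(\kappa_n)$,
$$
\mathcal J(\Gamma_0(\cdot-y))-\mathcal J(\Gamma_0)=-\frac1{2\epsilon}\Big(\int_{\epsilon-y}^{\epsilon}\Gamma_0-\int_{-\epsilon-y}^{-\epsilon}\Gamma_0\Big)=-y\{\phi_\epsilon+o(1)\}.
$$
Hence $\mathcal J(\Gamma_t)=\mathcal J(\Gamma_0)-t\kappa_n\phi_\epsilon+o(\kappa_n)$.

An estimator $\hat F$ gives, after the same change of variable, an estimator $\hat\Gamma$ of $\Gamma_t$. Set
$$
\hat t=\frac{\mathcal J(\Gamma_0)-\mathcal J(\hat\Gamma)}{\kappa_n\phi_\epsilon}.
$$
Fix $u'>u$ and take $\epsilon$ so small that $u\phi(0)/\phi_\epsilon<u'$. For large $n$, the inequality $\|\hat\Gamma-\Gamma_t\|_\infty\le u\kappa_n\phi(0)$ implies $|\hat t-t|\le u'$.

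Since $v'C_{11}v=\sigma^2$, the family $\{\mathbf P_t\}$ has a sufficient statistic $\xi\sim N(t,1)$. For any values of $\xi$ and $\hat t$,
$$
\int\mathbf 1(|\hat t-t|\le u')\,\phi(\xi-t)\,dt\le1-2\Phi(-u').
$$
Integrating over $|\xi|\le M$ and bounding the remaining part gives
$$
\frac1{2M}\int_{-M}^M\mathbf P_t(|\hat t-t|\le u')\,dt\le1-2\Phi(-u')+\frac1{2M}\int_{-M}^M\mathbf P_t(|\xi|>M)\,dt.
$$
The last integral is at most $2\phi(0)<1$. Let $u'\downarrow u$. ∎

**Proof of Theorem 4.1.** Put $\bar f(x)=\mathbf Ef(x+V(\varepsilon))$ and $\mu_n=b_n+\bar f(0)$. The function $\bar f$ is additive, and its components $\bar f_j$ satisfy (7.4). By Lemma 7.4, $F_n$ is within $Kr_n$ of $N(-\mu_n,\sigma^2(1+c_n)^2)$.

We work on $A_n$. Below, $\Delta^*$, $\Delta^\circ$ and $\Delta^\dagger$ are centered functions of $\varepsilon$. Each has $\mathcal E(\cdot)\le K\delta_n\kappa_n$ by Lemma 7.2(iii), and so is $O_p(\delta_n\kappa_n)$.

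*Standard bootstrap.* By Lemma 7.1, $\sqrt n\hat\beta=(\theta+h,0)$, where $h=U-Gg(\theta+V)$. We have
$$
\|h\|_\infty\le\rho/3,\qquad \|h-U+Gg(\theta)\|\le K\zeta_nL/m_n\le K\delta_n. \tag{7.12}
$$
Apply Lemma 7.4 conditionally on the data. It shows that $F_n^*$ is within $Kr_n$ of $N(-\mu^*,\hat\sigma^2(1+c_n)^2)$, where
$$
\mu^*=b_n-k'h+\mathbf E_*f(h+V(e^*)).
$$
Lemma 7.2(iv), applied to both error laws, replaces the last term by $\bar f(h)+O(\delta_n\kappa_n)$. By (7.12),
$$
\mu^*=\mu_n+\eta_n-k'U+\Delta^*+O(\delta_n\kappa_n). \tag{7.13}
$$
Here $\Delta^*$ is $\bar f(U-Gg(\theta))$ minus its mean, and
$$
\eta_n\equiv k'Gg(\theta)+\mathbf E\bar f(U-Gg(\theta))-\bar f(0).
$$

To verify (4.1), note that removing the shift $(Gg(\theta))_j$ from the argument of $\bar f_j$ costs $O(\delta_n|k_j||(Gg(\theta))_j|)$. Also, Taylor's formula and (7.4) give
$$
\mathbf E\bar f_j(U_j)-\bar f_j(0)=\tfrac12\sigma^2G_{jj}f_j''(0)+O(\|f_j'''\|_\infty)=\frac{(\gamma+1)\sigma^2G_{jj}k_j}{2\theta_j}+O\Big(\frac{|k_j|}{\rho|\theta_j|}\Big).
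$$
Since $\rho\to\infty$, summing over $j$ proves (4.1).

*Fixed weights.* By Lemmas 7.1 and 7.2(i), outside conditional probability $K/n$,
$$
T_n^\circ=Z(e^*)-\mu^\circ,\qquad\text{while}\qquad T_n=Z(\varepsilon)-\mu^\circ. \tag{7.14}
$$
Here, by (7.3),
$$
\mu^\circ=a'g(\theta+V)=\mu_n-k'V+\Delta^\circ,\qquad \Delta^\circ=f(V)-\bar f(0). \tag{7.15}
$$
By Lemma 7.2(ii), $F_n^\circ$ is within $Kn^{-1/2}$ of $N(-\mu^\circ,\hat\sigma^2)$.

*Adjusted replicates.* We have $\hat c=c_n(1+O(\delta_n))$ and $\sqrt n(2\bar\beta-\tilde\beta)^{(1)}=\theta+2U-V$. So $F_n^\dagger$ is within $Kr_n$ of $N(-\mu^\dagger,\hat\sigma^2(1+c_n)^2)$, where
$$
\mu^\dagger=b_n-k'U+\tfrac12\{f(V)+f(2U-V)\}.
$$
By (7.1), $V$ and $2U-V$ have the same law under Gaussian errors. Lemma 7.2(iv) therefore gives
$$
\mu^\dagger=\mu_n-k'U+\Delta^\dagger+O(\delta_n\kappa_n), \tag{7.16}
$$
where $\Delta^\dagger$ is $\frac12\{f(V)+f(2U-V)\}$ minus its mean.

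*Conclusion.* In each normal approximation, replacing $\hat\sigma$ by $\sigma$ costs $O_p(n^{-1/2})$. Two normal laws with common standard deviation $\tau$ and means differing by $D$ are at distance $2\Phi(|D|/(2\tau))-1$. With (7.13) and (7.16), this gives (a) and (c). Part (b) follows from (7.15) and the expansion, for small $c$ and $D$,
$$
\sup_x|\Phi((1+c)x+D)-\Phi(x)|=\sup_x\phi(x)|cx+D|+O(c^2+D^2).\qquad∎
$$

**Proof of Theorem 4.2.** On $A_n$, the normal approximation to $F_n^*$ gives
$$
q_\alpha(F_n^*)=-\mu^*+\hat\sigma(1+c_n)z+O(r_n).
$$
By (7.13)–(7.15) and Lemma 7.3,
$$
T_n-q_\alpha(F_n^*)=S_2+\eta_n-\sigma(1+c_n)z+\{\Delta^*-\Delta^\circ-(1+c_n)zQ\}+O(r_n).
$$
The term in braces is centered and has $\mathcal E(\cdot)\le Kr_n$. Lemma 7.2(ii) now gives the first assertion. The second follows in the same way from (7.16).

For fixed weights, (7.14) gives, on $A_n$,
$$
T_n-q_\alpha(F_n^\circ)=Z-\sigma z-zQ+O(n^{-1/2}).
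$$
Apply Lemma 7.2(ii) with $l=0$ and $\mathcal E(Q)\le Kn^{-1/2}$. ∎

**Proof of Theorem 4.3.** Under (A.6), $\max_j|\theta_j|\le K\sqrt n$ and $\rho=O(L)$. With (7.2) and (7.4), this gives
$$
|b_n|\le K\sqrt n\,\kappa_n,\qquad \kappa_n^2+\kappa_nL^2/\sqrt n\le Kr_n',\qquad \sup_{\|x\|_\infty\le\rho}|f(x)|\le Kr_n'. \tag{7.17}
$$

We first check the hypotheses of Lemma 7.5. Consider any smooth error law. By Lemma 7.2(i) and (7.5) with $r=4$, outside probability $K/n$,
$$
\|\Pi e\|^2=U'C_{11}U\le KL^2,\qquad |\bar e|+|Q|\le KL/\sqrt n.
$$
Whenever Lemma 7.1 applies, the centered residual vector is then within $KL$ of $e$. Its mean square is $\hat s^2=n^{-1}\|e\|^2+O(L^2/n)$. Thus $\hat s=s+Q+O(L^2/n)$, with either recomputed or fixed weights.

For the original sample, the following also hold outside probability $K/n$.

- $n^{-1}\sum\varepsilon_i^8\le K$, by Chebyshev's inequality.
- $|n^{-1}\sum\varepsilon_i^3-\mathbf E\varepsilon_1^3|\le L/\sqrt n$, by (7.5) with $r=4$.
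- The empirical characteristic function of the errors is within $1/L$ of the true one on $[-\sqrt n,\sqrt n]$. This follows from Hoeffding's inequality on a grid of mesh $1/n$, since both functions are $K$-Lipschitz.

Passing from the errors to the centered residuals changes the empirical characteristic function by at most $K|t|L/\sqrt n$. It changes the third moment by at most $KL/\sqrt n$, and keeps the eighth moment bounded. Hence, on an event $A_n'$ of probability $1-O(1/n)$, the resampling law is smooth. Its skewness is $\varrho+O(L/\sqrt n)$, where $\varrho=\mathbf E\varepsilon_1^3/\sigma^3$.

Put
$$
B=b_n/\sigma,\qquad B^*=(b_n-k'h)/\hat\sigma,\qquad B^\circ=\mu^\circ/\hat\sigma.
$$
By (7.17), both $B^*-B$ and $B^\circ-B$ are $O(\kappa_nL)$ on $A_n'$, and both are $O_p(\kappa_n)$. Apply Lemma 7.5 to (7.8) and (7.14). Uniformly in $x$, and on $A_n'$,
$$
\begin{aligned}
J_n(x)&=\Psi(x;B,1+c_n,\varrho)+O(r_n'),\\
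J_n^*(x)&=\Psi(x;B^*,1+c_n,\varrho)+O(r_n'),\\
J_n^\circ(x)&=\Psi(x;B^\circ,1,\varrho)+O(L^3/n).
\end{aligned} \tag{7.18}
$$

(a) The bound for $J_n^\circ$ follows at once. Also, $\|J_n^*-J_n\|_\infty=\phi(0)|B^*-B|+O_p(r_n')$. By (7.12), (7.17) and the expansion of $\hat\sigma$,
$$
B^*-B=-\{\Xi_n-k'Gg(\theta)\}/\sigma+O(r_n').
$$
This proves the stated formula.

Cramér's condition excludes two-point laws, so $(\varepsilon_1,\varepsilon_1^2)$ has a nonsingular covariance matrix. Thus $\operatorname{Var}\Xi_n\asymp\kappa_n^2+b_n^2/n\asymp\kappa_n^2$. The fourth moments of the independent summands of $\Xi_n$ add up to $O(\kappa_n^4/n)$, so $\Xi_n$ is asymptotically normal. As $|k'Gg(\theta)|\le K\kappa_n$, we get $|\Xi_n-k'Gg(\theta)|\asymp_p\kappa_n$.

Since $r_n'=o(\kappa_n)+L^3/n$, the exact order follows, and so does the sufficiency of $\sqrt n\,\kappa_n\to0$. For necessity, apply the exact order along a subsequence on which $\sqrt n\,\kappa_n$ is bounded away from zero.

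(b) Put $x^\circ=z-n^{-1/2}\varrho\,\wp(z-B,z)$ and $x^*=x^\circ+c_nz$. Inverting (7.18) gives, on $A_n'$,
$$
q_\alpha(J_n^*)=x^*-B^*+O(r_n'),\qquad q_\alpha(J_n^\circ)=x^\circ-B^\circ+O(r_n''),
$$
where $r_n''=L^3/n+|\bar w_1|\kappa_nL/\sqrt n$. By (7.8), (7.12) and (7.14), the two coverage events are
$$
\{S_2+k'Gg(\theta)+O(r_n')\le x^*\hat\sigma\}\qquad\text{and}\qquad\{S_0+O(r_n'')\le x^\circ\hat\sigma\}.
$$
By Lemma 7.5, their probabilities are
$$
\Psi(x^*;-k'Gg(\theta)/\sigma,1,\varrho)+O(r_n')\qquad\text{and}\qquad\Psi(x^\circ;0,1,\varrho)+O(r_n'').
$$
Expand about $z$ and use $n^{-1/2}\varrho\{\wp(z,z)-\wp(z-B,z)\}=\omega_nz$. ∎

**Proof of Theorem 5.1.** Now $V=\sqrt n(\tilde\beta-\beta)^{(1)}$ is a nonlinear function of $\varepsilon$. Let $\mathcal A\subset\mathbb R^n$ be the set of error vectors for which the event in (A.2)′ occurs and $\|U\|_\infty,\|W\|_\infty\le L$. Gaussian tail bounds and (A.1) give $\mathbf P(\varepsilon\notin\mathcal A)=O(1/n)$. On $\mathcal A$, Lemma 7.1 gives
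$$
T_n=Z-\mu^\circ,\qquad \mu^\circ=b_n-k'V+f(V).
$$

*Lower bound.* On $\mathcal A$, the vector $\tilde\beta+\beta_t-\beta$ has the same signs as $\tilde\beta$. Its residuals for the shifted response equal those of $\tilde\beta$ for the original response. It therefore satisfies the LASSO optimality conditions, and by uniqueness it is the initial estimator under $\beta_t$. This equivariance and the deviation bound are the only properties of OLS used in the proof of Theorem 3.1. That proof applies unchanged.

*Approximation of $F_n$.* The LASSO residual is the projection of the response on a convex set, so the fitted vector is a 1-Lipschitz function of $\varepsilon$. The sparse eigenvalue bound then makes $V$ a $K$-Lipschitz function on $\mathcal A$. Hence $\mu^\circ$ is $K\kappa_n$-Lipschitz there. Extend it to a function $\bar\mu$ on $\mathbb R^n$ with the same Lipschitz constant. The Gaussian Poincaré inequality, applied in each coordinate, gives $\mathcal E(\bar\mu)\le K\kappa_n$. By (7.6), $F_n$ is within $K(n^{-1/2}+\kappa_n)$ of $N(-\mathbf E\bar\mu,\sigma^2)$. Moreover, $\mu^\circ-\mathbf E\bar\mu=O_p(\kappa_n)$.

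*Approximation of $F_n^\circ$.* The proof of Lemma 7.3, started from $\mathcal A$, again gives its conclusions about $\hat\sigma$ and the resampling law. We may also assume $\|(I-\Pi)\varepsilon\|_\infty\le K\sqrt L$, at a cost of $O(1/n)$ in probability. By (7.7), $|e_i^*|\le K(\sqrt L+\zeta_n)$. Since $p\le n^K$, Hoeffding's inequality gives $\|U(e^*)\|_\infty+\|W(e^*)\|_\infty\le K\rho$ outside conditional probability $K/n$.

So (7.14) holds, and $F_n^\circ$ is within $Kn^{-1/2}$ of $N(-\mu^\circ,\hat\sigma^2)$. Comparing the two normal laws gives the rate. The coverage statement follows as in the last paragraph of the proof of Theorem 4.2. ∎
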